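# Fixed Confidence is No Harder Than Fixed Budget for Gap-Based Guarantees in Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-arm identification is studied with a fixed budget (FB), where the learner only has to be right, and with fixed confidence (FC), where it must also certify its answer. Balagopalan et al. (2026) proved that FB is no harder than FC, up to logarithmic factors, in every structured model. We address the opposite direction. An unconditional instance-wise converse is false, because an FB algorithm can favor chosen instances. We prove two kinds of converse, both for arbitrary structures.

First, we give a meta algorithm, FB2FC. It takes any FB algorithm that can rank arms with known offsets and has a guarantee in terms of the sorted gaps, and returns an FC algorithm. For the usual guarantees, the sample complexity is preserved up to logarithmic factors. More generally, every monotone gap-based error exponent bounds the FC characteristic time at every instance.

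Second, we assume nothing about the FB algorithm. In any Gaussian structured model, no FB algorithm improves on the optimal FC rate by more than a factor of 4 on all instances, whatever the number of arms. Every factor below 2 is attained in some model.

## 1 Introduction

In best-arm identification (BAI), a learner samples $K$ unknown reward distributions, called arms, and must name the one with the largest mean. The arms may be tied together by known structure, such as a linear model.

Two protocols are standard. In the fixed-budget setting (FB), the number of pulls is given and the error probability should be small. In the fixed-confidence setting (FC), the error probability $\delta$ is given and the number of pulls should be small.

Balagopalan et al. (2026) asked which protocol is harder in structured problems, and proved one inequality. Their reduction FC2FB turns an FC algorithm into an FB algorithm at a logarithmic cost. The other half of their question remains:

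> *Can a learner save samples by not certifying its answer, or can FB guarantees also be turned into FC guarantees?*

There are reasons to expect savings. An FB guarantee says nothing about instances that are too hard for the budget, such as near ties. An FC algorithm must be correct on all of these, even when the true instance is easy. For finding an $\varepsilon$-good arm, certification is known to be much more expensive than discovery (Katz-Samuels and Jamieson, 2020). Even with a unique best arm, an FB algorithm that favors one arm can beat every FC algorithm by a factor of order $K$ when that arm is best (Proposition 4.2).

We show that such savings cannot appear in guarantees of the usual gap-based form, and cannot hold on all instances at once.

**A reduction from FB to FC (Section 3).** Suppose that an FB algorithm can maximize the mean plus a known offset, and succeeds with probability $3/4$ once its budget reaches $\Phi(\Delta)$. Here $\Phi$ is a known monotone function of the sorted gaps that grows regularly. FB2FC turns it into an FC algorithm with high-probability sample complexity
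$$\tilde O\big(\Phi(\Delta)\ln(1/\delta)\big).$$
The reduction is black-box and non-asymptotic. It never reads a reward, so it applies to any structure and any noise.

**A converse for all monotone guarantees (Section 4).** If the error exponent is bounded by a monotone function of the gaps, symmetric or not, then that function also bounds the FC characteristic time at every instance. For guarantees that scale as inverse squared gaps, the loss is $O(\log^3K)$. This gives instance-wise FB lower bounds for heterogeneous noise and for all linear bandits (Section 6).

**A converse for all algorithms (Section 5).** In every Gaussian structured model, every FB algorithm satisfies
$$\inf_\nu\ r(\nu)\,T^*(\nu)\le4,$$
where $r$ is its error exponent and $T^*$ is the FC characteristic time. The constant cannot be lowered below 2.

We also give counterexamples when the assumption on offsets, on gap dependence, or on the reward family is dropped. Appendix A discusses related work and the tools we borrow.

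## 2 Preliminaries

**Notations.** Let $K\ge2$. Throughout,
$$L=\lceil\log_2K\rceil,\qquad \eta=\frac1{4L},\qquad p_0=\frac1{32(L+1)}.$$
Vectors are compared coordinatewise, and $a\vee b=\max\{a,b\}$. For $w\in(0,\infty)^K$ and tuples of distributions $\nu,\lambda$, let
$$|w|=\sum_iw_i,\qquad D_w(\nu,\lambda)=\sum_iw_i\,\mathrm{KL}(\nu_i,\lambda_i).$$

**The structured best-arm identification problem.** An instance $\nu=(\nu_1,\dots,\nu_K)$ belongs to a known class $\mathcal M$. It has means $\mu_i$ and a unique best arm $i^*(\nu)$. The set $\mathrm{Alt}(\nu)$ contains the instances of $\mathcal M$ with a different best arm.

When analyzing a single instance, we label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$. Its gap vector $\Delta=\Delta(\nu)$ has entries $\Delta_i=\mu_1-\mu_i$ for $i\ge2$, and $\Delta_1=\Delta_2$.

**The fixed-budget setting.** Given $B$, the learner makes at most $B$ pulls and outputs $\hat J$. Its error exponent is
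$$r(\nu)=\liminf_{B\to\infty}\frac1B\ln\frac1{\mathbb P_\nu(\hat J\ne i^*(\nu))}.$$

**The fixed-confidence setting.** Given $\delta$, the learner stops at a time $\tau$ of its choice. It is $\delta$-correct if $\mathbb P_\nu(\tau<\infty,\hat J\ne i^*(\nu))\le\delta$ for all $\nu\in\mathcal M$. Following Balagopalan et al. (2026), it is *strong* if it is $\delta$-correct for every $\delta$ and
$$\mathbb P_\nu\big(\tau>A\ln(1/\delta)+C\big)\le\delta$$
for some $A,C$ that depend on $\nu$ but not on $\delta$.

The characteristic time is defined by
$$\frac1{T^*(\nu)}=\sup_{w>0,\ |w|=1}\ \inf_{\lambda\in\mathrm{Alt}(\nu)}D_w(\nu,\lambda).$$
Every $\delta$-correct algorithm has $\liminf_{\delta\to0}\mathbb E_\nu\tau/\ln(1/\delta)\ge T^*(\nu)$, and this is attained in the standard models (Garivier and Kaufmann, 2016; Degenne and Serré, 2026). Thus $r(\nu)T^*(\nu)$ is the factor by which an FB algorithm beats the FC lower bound.

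**Offsets.** An offset vector $b\in(\mathbb R\cup\{-\infty\})^K$ is known to the learner and changes the goal to finding the *winner* $\arg\max_i(\mu_i+b_i)$. One may think of $-b_i$ as the cost of adopting arm $i$. The value $-\infty$ removes an arm from the contest, although it may still be pulled.

If the winner is unique, $\Delta(\nu,b)\in(0,\infty]^K$ denotes the gap vector of $\mu+b$. The winner's entry is its lead over the runner-up, and removed arms have entry $\infty$. If only one offset is finite, that arm is returned without any pull.

## 3 From Fixed Budget to Fixed Confidence

We first specify what the reduction needs from its input.

**Definition 3.1 (Gap-based FB algorithm).** Let $\Phi:(0,\infty]^K\to\mathbb N$ be nonincreasing in each coordinate. An FB algorithm $\mathcal A$ that takes an offset vector as input is *gap-based with guarantee $\Phi$* if, for every $\nu\in\mathcal M$ and every $b$ with a unique winner,
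$$B\ge\Phi(\Delta(\nu,b))\quad\Longrightarrow\quad\mathbb P_\nu(\mathcal A\text{ returns the winner})\ge3/4.$$
The guarantee is *symmetric* if it depends only on the sorted gaps.

An error bound $F\exp(-B/H(\Delta))$ for $B\ge B_0$ gives $\Phi=\lceil H\ln(4F)+B_0\rceil$. The familiar measures $\sum_i\Delta_i^{-2}$, $\max_ii\Delta_i^{-2}$ and $\max_{i\le d}i\Delta_i^{-2}$ are monotone and symmetric. In unstructured sub-Gaussian models, any algorithm can handle offsets by adding them to the rewards and ignoring removed arms.

**Warm up: testing a candidate.** Suppose we believe that arm $o$ beats each other arm $i$ by $g_i$. Give arm $i$ the offset $g_i/2$ and run $\mathcal A$. If the belief is right, $o$ still wins comfortably. If $o$ is not the best arm, it now loses by a margin.

This is not yet a valid test. The arms that beat $o$ may be nearly tied with each other. The guarantee of $\mathcal A$ is then empty, and $\mathcal A$ is free to return $o$. We remove these ties by random subsampling, in the manner of Valiant and Vazirani (1986), together with a random choice of offset.

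**Random queries.** Fix an anchor arm $o$, a set $S\not\ni o$, a level $c\in\mathbb R$ and slacks $g_i>0$ for $i\in S$. A *random query* is an offset vector drawn as follows.

1. Draw $j\in[2L]$ and $k\in[L+1]$ uniformly and independently. Put $t=(2j-1)\eta$.
2. Keep each $i\in S$ independently with probability $2^{-k}$.
3. Set $b_o=0$, set $b_i=-c+tg_i$ for kept arms, and set $b_i=-\infty$ for all other arms.

A query is *well posed* under $\nu$ if its winner is unique and
$$\Delta_o(\nu,b)\ge\eta\min_{i\in S}g_i,\qquad \Delta_i(\nu,b)\ge\eta\big(g_i\vee|\mu_i-\mu_o-c|\big)\quad\text{for all }i\in S.\tag{1}$$

**Lemma 3.2 (Isolation).** For every instance:

- **(No case)** If $\mu_i-\mu_o\le c-g_i$ for all $i\in S$, the query is always well posed with winner $o$.
- **(Yes case)** If $\mu_i-\mu_o\ge c$ for some $i\in S$, then with probability at least $p_0$ the query is well posed with a winner other than $o$.

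The yes case holds however many arms are tied. Repeating the query gives a test that separates the two cases.

**Algorithm 1: Test$(S,c,\delta)$.** The anchor $o$, scale $\varepsilon$ and budget $B$ are those of the caller.

1. Repeat $n=\lceil24\ln(1/\delta)/p_0\rceil$ times:
   - Draw a random query with set $S$, level $c$ and slacks $g_i=\varepsilon/3$.
   - Run $\mathcal A$ on it $\lceil8\ln(8/p_0)\rceil$ times, each time with budget $B$ and fresh samples.
   - Raise a flag if more than half of these runs return an arm other than $o$.
2. Return *yes* if at least $p_0n/4$ flags were raised, and *no* otherwise.

**The FB2FC algorithm.** To trust the test we need a sufficient budget, and that budget depends on the unknown gaps. FB2FC therefore maintains certified lower bounds $h$ on the sorted gaps, truncated at the current scale $\varepsilon$. These bounds justify the budget. The test then counts the nearly optimal arms, which gives the bounds for the next scale.

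**Algorithm 2: FB2FC.** Input: $\mathcal A$, a symmetric guarantee $\Phi$, and $\delta$.

Choose any anchor $o$. Set $U=[K]\setminus\{o\}$, $c=0$, $\varepsilon=1$ and $h=(1,\dots,1)\in\mathbb R^{K-1}$. For phases $\ell=1,2,\dots$:

1. Set $B=\Phi\big((\varepsilon,h)/(28L)\big)$ and $\delta_\ell=\delta/(2\ell^2(L+4))$.
2. **Propose.** Run $\mathcal A$ with budget $B$ and zero offsets $\lceil8\ln(1/\delta_\ell)\rceil$ times. Let $\hat J$ be a most frequent output.
3. **Certify.** If Test$(U\setminus\{\hat J\},c,\delta_\ell)$ says no, and either $\hat J=o$ or $c>0$, return $\hat J$.
4. **Count.** For each $k=0,\dots,L$, draw $\lceil50\ln(1/\delta_\ell)\rceil$ independent subsets $S\subseteq U$, keeping each arm independently with probability $2^{-k}$. Run Test$(S,c-\varepsilon,1/32)$ on each. Set $\hat N=2^k$ for the least $k$ at which fewer than half of the tests say yes, or $\hat N=2^L$ if there is no such $k$.
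5. **Locate.** If Test$(U,c+2\varepsilon/3,\delta_\ell)$ says yes, set $c\leftarrow c+\varepsilon/3$.
6. Set $\varepsilon\leftarrow2\varepsilon/3$. Then set $h_n\leftarrow\varepsilon$ for all $n\le\min\{\hat N,K-1\}$.

For a vector $x$ sorted in increasing order, let $x^{[s]}_i=x_{\lceil i/s\rceil}$. This repeats each entry $s$ times and keeps the first $K$ entries.

**Theorem 3.3 (Guarantee of FB2FC).** Let $\mathcal M$ be any class whose gaps are at most 1. Let $\mathcal A$ be gap-based with a symmetric guarantee $\Phi$. For every $\nu\in\mathcal M$ and $\delta\in(0,1)$, with probability at least $1-\delta$, FB2FC returns the best arm after
$$O\!\left(\Phi\!\left(\frac{\Delta^{[9]}}{126L}\right)L^2\ln(2L)\;R\,\ln\frac{2LR}{\delta}\right)$$
pulls, where $R=\ln(3/\Delta_2)$ and the hidden constant is universal. In particular, FB2FC is a strong FC algorithm.

Call $\Phi$ *doubling* if halving all gaps, or repeating each gap twice, multiplies it by at most a universal constant. The three measures listed after Definition 3.1 are doubling. For a doubling guarantee,
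$$\Phi\big(\Delta^{[9]}/(126L)\big)\le\mathrm{polylog}(K)\,\Phi(\Delta).$$
The sample complexity is then $\Phi(\Delta)\ln(e/\delta)$ up to logarithmic factors in $K$ and $1/\Delta_2$. The proofs of Lemma 3.2 and Theorem 3.3 are in Appendix B.

## 4 From Symmetric to General Gap-Based Guarantees

Many structured guarantees are not symmetric, because they weight each gap by a variance or by the geometry of the arm. Also, $\Phi$ may include a warm-up cost that does not multiply $\ln(1/\delta)$. The next theorem removes both limitations for the coefficient of $\ln(1/\delta)$.

**Theorem 4.1 (Instance-wise converse).** Let $\mathcal M$ be any class, and let $H:(0,\infty]^K\to(0,\infty)$ be nonincreasing in each coordinate. Suppose that an FB algorithm has error exponent at least $1/H(\Delta(\nu,b))$ for every $\nu\in\mathcal M$ and every $b$ with a unique winner. Then, for every $\nu\in\mathcal M$,
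$$T^*(\nu)\le32(L+1)\,H\!\left(\frac{\Delta(\nu)}{4L}\right).$$
In particular, if $H$ is *homogeneous*, meaning that $H(tx)=H(x)/t^2$, then
$$T^*(\nu)\le512L^2(L+1)\,H(\Delta(\nu)).$$

The theorem assumes both that offsets are accepted and that the guarantee is a function of the gaps. Neither assumption suffices alone.

**Proposition 4.2.** With unit-variance Gaussian arms:

(a) There are a class and an FB algorithm without offsets such that $r(\nu)\ge\Delta_2(\nu)^2/16$ at every instance, while some instance has $\Delta_2=1$ and $T^*\ge(K-1)/2$.

(b) On the unstructured class, there is an FB algorithm that accepts offsets, has a positive exponent everywhere, and has $r\ge1/16$ at an instance with $T^*\ge2(K-1)$.

Both results are proved in Appendix C.

## 5 From Gap-Based to Arbitrary Fixed-Budget Algorithms

Proposition 4.2 shows that FB can gain a factor of order $K$ at selected instances. We now ask whether a well-chosen structure could give a large gain at every instance. We restrict neither the algorithm nor the structure, only the reward family.

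**Definition 5.1.** A family of distributions is *$\kappa$-regular* if it has a complete metric $\rho$ such that

1. $\rho(P,P')^2\le\mathrm{KL}(P,P')$ for all $P,P'$;
2. for each fixed $P$, $\mathrm{KL}(P,P')\le(\kappa+o(1))\rho(P,P')^2$ as $P'\to P$.

Gaussians with a fixed variance are 1-regular, with $\rho=\sqrt{\mathrm{KL}}$.

The set of all distributions on a finite alphabet is 2-regular, with $\rho^2=\sum_x(\sqrt{P_x}-\sqrt{P'_x})^2$. The first condition is the standard Hellinger bound. For the second, write KL as the sum of the terms $P_x\ln(P_x/P'_x)-P_x+P'_x$. Such a term is $(2+o(1))(\sqrt{P_x}-\sqrt{P'_x})^2$ if $P_x>0$, and it is $P'_x$ if $P_x=0$.

**Theorem 5.2 (Uniform converse).** Suppose that each arm's distribution lies in a $\kappa$-regular family. Let $\mathcal M$ be any class on which $0<T^*<\infty$. Every FB algorithm satisfies
$$\inf_{\nu\in\mathcal M}r(\nu)T^*(\nu)\le(1+\sqrt\kappa)^2.$$
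The bound is 4 for Gaussian arms with known variances, and less than 6 for rewards in a finite set.

The proof follows a random walk that moves from each instance to one of its least favorable alternatives. A uniform gain forces the steps to shrink geometrically, so the walk converges. At the limit, the algorithm has to distinguish the data from infinitely many instances on the walk using a single allocation. The walk stays too close to its limit for this to be possible.

One might expect the true constant to be 1. It is not.

**Proposition 5.3.** For every $\Gamma<2$, there are a unit-variance Gaussian class with $0<T^*<\infty$ and an FB algorithm such that $r(\nu)T^*(\nu)\ge\Gamma$ at every instance.

Some regularity of the rewards is also needed.

**Proposition 5.4.** There are a two-armed class $\{\nu^s\}_{s\ge1}$ with rewards in $[-1,1]$ and an FB algorithm such that, with $p_s=4^{-2^s}$,
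$$r(\nu^s)\ge p_s\qquad\text{and}\qquad T^*(\nu^s)\ge\frac1{2p_s^2}\qquad\text{for every }s.$$

In this class, FC is quadratically harder than FB at every instance. The proofs for this section are in Appendix D.

## 6 Applications

FC2FB moves upper bounds from FC to FB. The converse moves lower bounds in that direction, and upper bounds in the other.

### 6.1 Known Heterogeneous Noise

Let arm $i$ be Gaussian with known variance $\sigma_i^2$ and unrestricted mean. Balagopalan et al. (2026) obtain the FB complexity $\tilde O(\sum_i\sigma_i^2/\Delta_i^2)$. No monotone homogeneous guarantee can improve on it by more than logarithmic factors at any instance.

**Corollary 6.1.** Let $H$ be monotone and homogeneous. If an FB algorithm has exponent at least $1/H(\Delta)$ when run on any subset of the arms, then at every instance
$$H(\Delta)\ge\frac1{256L^2(L+1)}\sum_{i=1}^K\frac{\sigma_i^2}{\Delta_i^2}.$$

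*Proof.* Finite offsets can be added to the rewards, so Theorem 4.1 applies. Alternatives that move a single arm give $\inf_\lambda D_w(\nu,\lambda)\le\min_iw_i\Delta_i^2/(2\sigma_i^2)$. Hence $T^*\ge2\sum_i\sigma_i^2/\Delta_i^2$. ∎

### 6.2 Linear Bandits

Let $\mathcal X,\mathcal Z\subset\mathbb R^d$ be finite, with $\mathcal X$ spanning $\mathbb R^d$. Pulling $x\in\mathcal X$ gives a reward $N(\langle x,\theta\rangle,1)$. The goal is to find $z^*=\arg\max_{z\in\mathcal Z}\langle z,\theta\rangle$. This includes standard linear bandits and combinatorial bandits.

Write $A(w)=\sum_xw_xxx^\top$. Then $T^*=2\rho^*$ (Fiez et al., 2019), where
$$\rho^*=\inf_{w>0,\,|w|=1}\ \max_{z\ne z^*}\frac{\|z^*-z\|^2_{A(w)^{-1}}}{\Delta_z^2}.$$
In this model, no assumption about finite offsets is needed.

**Corollary 6.2.** Let $H$ be monotone and homogeneous, and let $L=\lceil\log_2|\mathcal Z|\rceil$. Suppose that an FB algorithm has exponent at least $1/H(\Delta)$ for every answer set $\mathcal Z'\subseteq\mathcal Z$ and every parameter with a unique best answer in $\mathcal Z'$. Then at every instance
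$$H(\Delta)\ge\frac{\rho^*}{256L^2(L+1)}.$$

*Proof.* The proof of Theorem 4.1 never uses that the ranked items are the pulled arms. At the instance $\theta$, the finite offsets that it uses have the form $b_z=t\langle z^*-z,\theta\rangle$. Under a parameter $\lambda$, such a query is the ordinary problem with parameter $\lambda-t\theta$ on a subset of $\mathcal Z$. It is simulated by subtracting $t\langle x,\theta\rangle$ from each reward of arm $x$. ∎

The benchmark $\rho^*$ is itself of the permitted form up to a constant. By the triangle inequality, the monotone homogeneous function
$$\inf_w\max_{z\ne z'}\frac{\|z-z'\|^2_{A(w)^{-1}}}{(\Delta_z\vee\Delta_{z'})^2}$$
lies between $\rho^*$ and $4\rho^*$.

Katz-Samuels et al. (2020) give an FC algorithm with sample complexity $\tilde O(\rho^*\ln(|\mathcal Z|/\delta)+d)$. So every FB guarantee covered by Corollary 6.2 is matched non-asymptotically in FC, up to logarithmic factors and the additive $d$.

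### 6.3 Indifference Zones

A guarantee $\Phi(\Delta)=\phi(\Delta_2)$ is the classical indifference-zone guarantee (Bechhofer, 1954). It promises nothing when the top two arms are too close for the budget. Such a guarantee is symmetric. Hence, in any class with gaps at most 1, a procedure that has this guarantee under offsets yields a strong FC algorithm. Its sample complexity is $\tilde O\big(\phi(\Delta_2/(126L))\ln(e/\delta)\big)$, and it needs no lower bound on $\Delta_2$.

## 7 Conclusion

Guarantees can now be moved between FB and FC in both directions. For gap-based algorithms that accept offsets, certification costs only logarithmic factors under the usual growth conditions. Other algorithms can save much more at selected instances, but in Gaussian models they cannot save more than a factor of 4 everywhere.

Three questions remain. The sharp Gaussian constant in Theorem 5.2 lies between 2 and 4, and we do not know it. For non-symmetric guarantees in general classes, we control the characteristic time but do not have a non-asymptotic black-box reduction. Finally, we have not tried to optimize the logarithmic factors.

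# Appendix

## A Related Work

The closest work is Balagopalan et al. (2026), whose framework and notion of a strong FC algorithm we use. Their reduction runs from FC to FB only. Gabillon et al. (2012) give a common algorithmic template for the two unstructured settings. Karnin (2016) builds FC algorithms from an explorer and a separately designed verifier. In FB2FC, the verifier is built from the FB algorithm itself. Eckman and Henderson (2021) study conditions under which an indifference-zone guarantee extends to instances with small gaps. We are not aware of an earlier black-box reduction from FB to FC for general structured classes.

For unstructured bandits, the lower bounds of Audibert et al. (2010) and Carpentier and Locatelli (2016) already show that the usual gap measures are necessary in FB. Yang and Tan (2022) prove a minimax lower bound for linear bandits. Theorem 4.1 needs no problem-specific family of hard instances, and Corollary 6.2 holds for every arm set and parameter.

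Degenne (2023) asks whether an adaptive algorithm can beat the static oracle by a constant factor on all instances. For Gaussian arms, that oracle's difficulty is $T^*$. He rules this out for most of the tasks he considers. Theorem 5.2 bounds the factor for every Gaussian class. Proposition 5.3 shows that it can exceed 1 for structured classes, although that example is discrete and lies outside his assumption that the answer regions are open.

Degenne (2023) and Goldberger (2026) also show that FB can be harder than this benchmark. Komiyama et al. (2022, 2025) relate minimax FB exponents to a one-shot game. Lemma E.1 is a version of their change-of-measure bound.

Isolation by subsampling is due to Valiant and Vazirani (1986). Approximate counting from emptiness tests goes back to Stockmeyer (1983). We add the random offset, which preserves the whole gap vector up to a factor $4L$, and the induction in which each count justifies the next budget.

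## B A Meta-Algorithm for Fixed-Confidence Conversion: FB2FC

**Proof of Lemma 3.2.** Let $s_i=(\mu_i-\mu_o-c)/g_i$. Relative to the anchor, a kept arm has score $y_i=g_i(s_i+t)$, where $t\in[\eta,1-\eta]$. Call a query *clean* if every kept arm has $|s_i+t|\ge\eta$ and at most one kept arm has $y_i>0$.

We first show that a clean query is well posed. Its winner is the arm with $y_i>0$ if there is one, and $o$ otherwise. In both cases each kept arm has gap at least $|y_i|$, and the anchor's gap is at least the smallest of these values. If $|s_i|\ge1$, then
$$|s_i+t|\ge|s_i|-(1-\eta)\ge\eta|s_i|.$$
So $|y_i|\ge\eta g_i(1\vee|s_i|)$ for every kept arm, which gives (1).

In the no case, $s_i+t\le-\eta$ for all $i\in S$. Every query is clean with winner $o$.

In the yes case, let $N_j=|\{i\in S:s_i\ge-2j\eta\}|$. Then
$$1\le N_0\le N_1\le\dots\le N_{2L}<2^L.$$
Fewer than $L$ indices $j$ have $N_j>2N_{j-1}$. So with probability at least $1/2$, the drawn $j$ has $N_j\le2N_{j-1}$.

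Given such a $j$, with probability $1/(L+1)$ we draw $k=\lceil\log_2N_j\rceil+1$, and then $1/4<2^{-k}N_j\le1/2$. Consider the event that exactly one of the arms counted by $N_j$ is kept, and that this arm is also counted by $N_{j-1}$. Its probability is
$$N_{j-1}2^{-k}(1-2^{-k})^{N_j-1}\ge\frac18\cdot\frac12.$$
On this event, that arm has $s_i+t\ge\eta$ and all other kept arms have $s_i+t<-\eta$. The query is clean and its winner is not $o$. The three probabilities multiply to at least $p_0$. ∎

**Lemma B.1.** Suppose that $B\ge\Phi(\Delta(\nu,b))$ for every well-posed query $b$. Then Test$(S,c,\delta)$ says yes in the yes case, and no in the no case, with probability at least $1-\delta$. It always uses $O(BL\ln(2L)\ln(e/\delta))$ pulls.

*Proof.* On a well-posed query, each run errs with probability at most $1/4$. By Hoeffding's inequality, at least half of the runs err with probability at most $p_0/8$.

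The flags are independent. By Lemma 3.2, each has probability at most $p_0/8$ in the no case, and at least $p_0/2$ in the yes case. The multiplicative Chernoff bounds give failure probabilities at most $e^{-p_0n/24}$ and $e^{-p_0n/16}$, respectively. Both are at most $\delta$. The number of pulls follows from the definition of the test. ∎

**Proof of Theorem 3.3.** Let $u_i=\mu_1-\mu_i$, so that $u_1=0$ and $\mu_i-\mu_o=u_o-u_i$. Let $d_1\le\dots\le d_{K-1}$ be the sorted values of $u_i$ over $i\in U$.

Let $\ell^*$ be the first phase in which $\varepsilon\le\Delta_2/2$. Then $\ell^*=O(R)$, and every phase $\ell\le\ell^*$ has $\varepsilon>\Delta_2/3$.

We maintain the following invariants at the start of each phase $\ell\le\ell^*$:

- **(I1)** $0\le c\le u_o\le c+\varepsilon$.
- **(I2)** $h_n\le d_n\vee\varepsilon$ for all $n$.
- **(I3)** $h_n\ge\frac29\Delta_{\lceil(n+1)/9\rceil}$ for all $n$.

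They hold initially because all gaps are at most 1. Assume that they hold at the start of phase $\ell$.

*The budget is sufficient.* Every test in this phase uses a level $c'\in[c-\varepsilon,c+\varepsilon]$. By (I1), $|\mu_i-\mu_o-c'|\ge u_i-2\varepsilon$. Also,
$$\frac\varepsilon3\vee(u_i-2\varepsilon)\ge\frac{u_i\vee\varepsilon}7.$$
By (1), a well-posed query has gap at least $(u_i\vee\varepsilon)/(28L)$ at each $i\in U$, and at least $\varepsilon/(28L)$ at $o$. Symmetry, monotonicity and (I2) show that Lemma B.1 applies.

In particular, the tests in steps 3 and 5 each fail with probability at most $\delta_\ell$. Assume below that they do not fail.

*A returned arm is correct.* If the best arm lies in $U\setminus\{\hat J\}$, then step 3 is in the yes case, because $u_o\ge c$. So the answer no implies that the best arm is $o$ or $\hat J$. If $\hat J=o$, the output is correct. If $c>0$, then $u_o>0$, so $o$ is not best and the output is again correct.

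*Invariant (I1) is preserved.* If step 5 says yes, it is not in the no case, so $u_o>c+\varepsilon/3$. If it says no, every $i\in U$ has $\mu_i-\mu_o<c+2\varepsilon/3$. Since $c\ge0$, this gives $u_o<c+2\varepsilon/3$. In both cases the updated interval contains $u_o$.

*The count is accurate.* Let $N(x)=|\{i\in U:u_i\le x\}|$. By (I1), a subset in step 4 is in the yes case if it contains an arm with $u_i\le\varepsilon$. It is in the no case if it contains no arm with $u_i\le3\varepsilon$. Therefore:

- If $2^k\le N(\varepsilon)$, each test says yes with probability at least $(1-e^{-1})\frac{31}{32}>0.6$.
- If $2^k\ge4N(3\varepsilon)$, each test says yes with probability at most $\frac14+\frac1{32}<0.4$.

For each such $k$, Hoeffding's inequality shows that the fraction of yes answers is on the correct side of $1/2$, except with probability $\delta_\ell$. Thus, except with probability $(L+1)\delta_\ell$,
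$$N(\varepsilon)\le\hat N\le1\vee8N(3\varepsilon).\tag{2}$$

*Invariants (I2) and (I3) are preserved.* If $n>\hat N$, then $h_n$ is unchanged, and (2) gives $d_n>\varepsilon$. Hence $h_n\le d_n$, and both invariants persist.

If $n\le\hat N$, then $h_n$ becomes the new scale $2\varepsilon/3$, so (I2) holds. Let $m$ be the number of arms with $\Delta_i\le3\varepsilon$. Since $\Delta_1=\Delta_2<3\varepsilon$, we have $m\ge2\vee N(3\varepsilon)$. By (2), $n+1\le9m$. Therefore $\Delta_{\lceil(n+1)/9\rceil}\le3\varepsilon$, which gives (I3).

*The algorithm stops by phase $\ell^*$.* In that phase, $\Delta_i\ge u_i\vee\varepsilon$ for every $i$. So $B\ge\Phi(\Delta)$ by (I2). By Hoeffding's inequality, step 2 gives $\hat J=1$ except with probability $\delta_\ell$.

Every $i\in U\setminus\{1\}$ has
$$\mu_i-\mu_o\le c+\varepsilon-\Delta_2\le c-\varepsilon,$$
so step 3 is in the no case. Moreover, either $o=1=\hat J$, or $c\ge u_o-\varepsilon\ge\Delta_2/2>0$. The algorithm therefore returns arm 1.

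*Totals.* The failure probabilities sum to at most $\sum_\ell(L+4)\delta_\ell\le\delta$. By (I3) and $\varepsilon>\Delta_2/3$, every phase has $(\varepsilon,h)\ge\frac29\Delta^{[9]}$. Hence $B\le\Phi(\Delta^{[9]}/(126L))$.

By Lemma B.1, phase $\ell$ uses $O(BL^2\ln(2L)\ln(1/\delta_\ell))$ pulls. Summing over $\ell\le\ell^*$ completes the proof. ∎

## C General Gap-Based Guarantees

**Proof of Theorem 4.1.** Fix $\nu$. Consider random queries with anchor $o=1$, set $S=\{2,\dots,K\}$, level $c=0$ and slacks $g_i=\Delta_i(\nu)$. There are finitely many possible queries. By (1), a query that is well posed under any instance has a gap vector of at least $\eta\Delta(\nu)$. Its error exponent is then at least $1/H(\eta\Delta(\nu))$.

Fix an integer $M$. For each query $b$, apply Lemma E.1 to the algorithm run on $b$, with $Q=\nu$. This gives an output $J_b$ and a vector $w_b$ with $|w_b|\le1+K/M$.

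Under $\nu$ we are in the no case, so the winner is arm 1 and the exponent is positive. Taking $\lambda=\nu$ in Lemma E.1 shows that $J_b=1$.

Now let $\lambda\in\mathrm{Alt}(\nu)$. Under $\lambda$ we are in the yes case. With probability at least $p_0$ over $b$, the query is well posed and returning arm 1 is an error. For those $b$, Lemma E.1 gives $D_{w_b}(\nu,\lambda)\ge1/H(\eta\Delta(\nu))$.

Hence the average $\bar w=\mathbb E_b[w_b]$, which does not depend on $\lambda$, satisfies
$$\frac{p_0}{H(\eta\Delta(\nu))}\le\inf_{\lambda\in\mathrm{Alt}(\nu)}D_{\bar w}(\nu,\lambda)\le\frac{1+K/M}{T^*(\nu)}.$$
Let $M\to\infty$. ∎

**Proof of Proposition 4.2.** Here the arm labels are fixed. The algorithm spreads half of its budget evenly over arms $2,\dots,K$ and selects the empirical best $I$. It then pulls arms 1 and $I$ equally often with the other half, and returns the one that is better on these fresh samples. If their means differ by $x$, the comparison has error exponent $x^2/16$.

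For (a), let the class consist of the mean vectors $e_1$ and $e_1+(1+K^{-1/2})e_i$ for $i\ge2$. At $e_1$, the exponent is at least $1/16$ whichever arm $I$ is selected.

At every other instance, $\Delta_2^2=1/K$. The first stage fails with exponent at least $1/(8(K-1))$, and the second with exponent $1/(16K)$. Thus $r\ge\Delta_2^2/16$ throughout the class. Finally,
$$T^*(e_1)=\frac{2(K-1)}{(1+K^{-1/2})^2}\ge\frac{K-1}2.$$

For (b), use the same algorithm after adding the offsets to the rewards. Removed arms are ignored, and the first remaining arm plays the role of arm 1. The exponent is positive whenever the winner is unique, and it is at least $1/16$ at $e_1$. Alternatives that raise a single arm give $T^*(e_1)\ge2(K-1)$. ∎

## D Arbitrary Fixed-Budget Algorithms

**Proof of Theorem 5.2.** Let $g(\nu)=T^*(\nu)^{-1/2}$. Suppose that $r\ge\Gamma g^2$ on $\mathcal M$ for some finite $\Gamma>1$. Choose $M$ so large that $\beta=1+K/M$ satisfies $q:=\beta/\sqrt\Gamma<1$.

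*Step 1: least favorable alternatives.* For each $\nu$ there is a finitely supported distribution $\pi_\nu$ on $\mathrm{Alt}(\nu)$ such that
$$\mathbb E_{\lambda\sim\pi_\nu}\mathrm{KL}(\nu_i,\lambda_i)\le\beta g(\nu)^2\quad\text{for every arm }i.\tag{3}$$

To see this, consider the vectors $(\mathrm{KL}(\nu_i,\lambda_i))_i$, for $\lambda\in\mathrm{Alt}(\nu)$, whose entries are all finite. There is at least one, since $T^*(\nu)>0$. If no $\pi_\nu$ existed, their convex hull would miss the open convex set $\{x:x_i<\beta g(\nu)^2\text{ for all }i\}$.

Separation would then give a probability vector whose inner product with each of these vectors is at least $\beta g(\nu)^2$. Mixing it with a small amount of the uniform vector gives $w>0$ with $|w|=1$ and $\inf_\lambda D_w(\nu,\lambda)>g(\nu)^2$. This contradicts the definition of $T^*$.

*Step 2: the alternatives are harder on average.* Apply Lemma E.1 with $Q=\nu$. Since $r(\nu)>0$, the resulting output is $J=i^*(\nu)$. Thus some $w$ with $|w|\le\beta$ satisfies
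$$\Gamma g(\lambda)^2\le r(\lambda)\le D_w(\nu,\lambda)\quad\text{for all }\lambda\in\mathrm{Alt}(\nu).$$
Averaging over $\pi_\nu$ and using (3) gives
$$\mathbb E_{\lambda\sim\pi_\nu}g(\lambda)^2\le q^2g(\nu)^2.\tag{4}$$

*Step 3: the walk converges.* Start from any $\nu^0$ and draw $\nu^{s+1}\sim\pi_{\nu^s}$. Let $\mathcal F_s$ be the history up to time $s$, and write $g_s=g(\nu^s)$. By (3), (4) and the first regularity condition,
$$\mathbb E\big[\rho(\nu_i^{s+j},\nu_i^{s+j+1})^2\mid\mathcal F_s\big]\le\beta q^{2j}g_s^2.$$
The step lengths are therefore summable almost surely. By completeness, $\nu^s$ converges to a random tuple $Q$, which need not belong to $\mathcal M$. Minkowski's inequality gives
$$\mathbb E\big[\rho(Q_i,\nu_i^s)^2\mid\mathcal F_s\big]\le\frac{\beta g_s^2}{(1-q)^2}\quad\text{for every arm }i.\tag{5}$$

*Step 4: the allocation at the limit.* For an arm $J$, a vector $w\in W_M$ and an integer $s_0$, let $E(J,w,s_0)$ be the event that
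$$\Gamma g_s^2\le\beta\kappa\sum_iw_i\,\rho(Q_i,\nu_i^s)^2\quad\text{for all }s\ge s_0\text{ with }i^*(\nu^s)\ne J.\tag{6}$$

Every convergent path belongs to one of these events. Indeed, Lemma E.1 at its limit $Q$ gives $J$ and $w$ such that $\Gamma g_s^2\le D_w(Q,\nu^s)$ whenever $i^*(\nu^s)\ne J$. The second regularity condition then gives (6) for all large $s$.

There are countably many such events, so one of them, $E=E(J,w,s_0)$, has positive probability. Its parameters are now deterministic. By Lévy's zero–one law, $\mathbb P(E\mid\mathcal F_s)\to1$ almost surely on $E$.

Consecutive instances on the walk have different best arms, so $i^*(\nu^s)\ne J$ infinitely often. Hence there is a history up to some time $s\ge s_0$, of positive probability, on which
$$i^*(\nu^s)\ne J\qquad\text{and}\qquad\mathbb P(E\mid\mathcal F_s)\ge1/\beta.$$

Condition on this history. Inequality (6) holds on $E$, and its right side is always nonnegative. Taking expectations and using (5) and $|w|\le\beta$ gives
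$$\frac{\Gamma g_s^2}{\beta}\le\frac{\beta^3\kappa\,g_s^2}{(1-q)^2}.$$
Equivalently, $\sqrt\Gamma-\beta\le\beta^2\sqrt\kappa$. Letting $M\to\infty$ gives $\sqrt\Gamma\le1+\sqrt\kappa$. ∎

**Proof of Proposition 5.3.** Let $q=2^{-1/2}$. Choose $\alpha\in(0,1)$ with $2\alpha^3>\Gamma$, and then an integer $m\ge7$ with
$$\sqrt{1-2^{-m}}>\alpha(1+q^m).\tag{7}$$
Let $d$ be a large integer.

*The class.* Consider the finite words over $[d]$ in which no letter repeats within any window of at most $2m$ positions. For such a word $u$ of length $s$, put
$$x_u=\sum_{j=1}^sq^je_{u_j}\in\mathbb R^d.$$
Instance $u$ has $d+2$ arms. The first $d$ means are given by $x_u$, and the last two are $4$ and $4+(-1)^sq^s/d$. All entries of $x_u$ are below 3, so the best arm is determined by the parity of $s$.

At least $d-2m$ letters can be appended to $u$, and each extension is an alternative. Average over $d-2m$ of them. On each of the first $d$ arms, the average KL divergence is at most $q^{2s}/(4(d-2m))$. On the last arm it is at most $2q^{2s}/d^2$, which is smaller when $d\ge8$. Hence
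$$T^*(u)\ge4(d-2m)q^{-2s}.\tag{8}$$

*Separation.* Let $u\ne v$ have lengths $s\le t$. Let $j\le s+1$ be the first position at which $v$ differs from or extends $u$. On coordinate $v_j$,
$$(x_v-x_u)_{v_j}\ge q^j-\frac{q^{j+1}}{1-q^{2m}}\ge\frac{q^j}4.\tag{9}$$
In particular, a word of length $s$ is at distance at least $q^{s+1}/4$ from every other word. So $T^*<\infty$ throughout the class.

*Short lists.* For $y\in\mathbb R^d$, let
$$\mathcal L(y)=\{v:\|y-x_v\|_2\le\alpha q^{|v|}\},$$
where $|v|$ is the length of $v$. We claim that this list is finite, and that its vectors $x_v$ differ on at most $\Lambda=441\cdot2^m/(1-\alpha)^2$ coordinates. This bound does not depend on $d$.

Let $u$ be a shortest word in the list, of length $s$. Let $v$ be another word in the list, of length $t$. By (9), $q^j/4<2q^s$, so $j\ge s-5$.

Suppose that $t\ge s+m$. The letters $v_j,\dots,v_{s+m}$ are then distinct. After the common prefix is removed, $u$ uses at most $s-j+1$ coordinates. Therefore
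$$\|x_v-x_u\|_2^2\ge\sum_{i=s+1}^{s+m}q^{2i}=(1-2^{-m})q^{2s}.$$
But $\|x_v-x_u\|_2\le\alpha(1+q^m)q^s$, which contradicts (7). So $t<s+m$, and the list is finite.

Every word in the list begins with the prefix $p$ of $u$ of length $(s-6)\vee0$. If $a$ is a later letter of a listed word of length $t$, then
$$(y-x_p)_a\ge q^t-\alpha q^t\ge(1-\alpha)q^{s+m}.$$
On the other hand, $\|y-x_p\|_2\le q^s+\sum_{i\ge s-5}q^i\le21q^s$. So there are at most $\Lambda$ such letters, which proves the claim.

*The algorithm.* Spend $\alpha B$ pulls evenly on the first $d$ arms, and let $y$ be their empirical mean vector. Spend the rest evenly on the coordinates on which the words of $\mathcal L(y)$ differ. Select the listed word nearest to the new empirical means on those coordinates, and return its best arm. If the list is empty, return any arm.

Let the true word have length $s$. By the $\chi^2$ tail bound, it is missing from the list with exponent at least $\alpha^3q^{2s}/(2d)$.

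If it is in the list, an error requires a second-stage deviation of at least $q^{s+1}/8$. This has exponent at least $(1-\alpha)q^{2s}/(256\Lambda)$, which exceeds the first exponent when $d$ is large. With (8), for large $d$,
$$r(u)T^*(u)\ge2\alpha^3(1-2m/d)\ge\Gamma\quad\text{for every }u.\qquad∎$$

**Proof of Proposition 5.4.** Note that $p_{s+1}=p_s^2$. Put
$$m_0=0,\qquad m_s=(-1)^sp_{s+1}/2,\qquad y_s=(m_s-m_{s-1})/p_s.$$
Then $y_1=-p_1/2$, and $y_s=(-1)^s(1+p_s)/2$ for $s\ge2$. These values are distinct, nonzero and lie in $[-1,1]$.

Arm 2 always pays 0. In instance $\nu^s$, arm 1 pays $y_i$ with probability $p_i$ for each $i\le s$, and pays 0 otherwise. Its mean is $m_s$, so the best arm alternates with $s$.

The algorithm pulls only arm 1 and answers according to the largest index $i$ for which $y_i$ was observed. On $\nu^s$ it errs with probability at most $(1-p_s)^B$. Hence $r(\nu^s)\ge p_s$.

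Let $z\ge1/2$ be the probability that arm 1 pays 0 under $\nu^s$. The instance $\nu^{s+1}$ is an alternative, and
$$\mathrm{KL}(\nu^s_1,\nu^{s+1}_1)=z\ln\frac z{z-p_{s+1}}\le2p_{s+1}.$$
Hence $T^*(\nu^s)\ge1/(2p_s^2)$. ∎

## E Lemmata

For an integer $M\ge1$, let $W_M$ be the finite set of vectors $w$ whose $K$ entries are positive multiples of $1/M$ and that satisfy $|w|\le1+K/M$.

**Lemma E.1 (Change of measure).** Fix an FB algorithm with finitely many possible outputs, an integer $M$, and any tuple $Q$ of reward distributions. There are an output $J$ and a vector $w\in W_M$ such that, for every tuple $\lambda$,
$$\liminf_{B\to\infty}\frac1B\ln\frac1{\mathbb P_\lambda(\hat J=J)}\le D_w(Q,\lambda).$$

*Proof.* Let $N_i$ be the number of pulls of arm $i$, and set $\hat w_i=(\lfloor MN_i/B\rfloor+1)/M$. Then $\hat w\in W_M$ and $N_i\le\hat w_iB$.

The pair $(\hat J,\hat w)$ takes finitely many values. So there are a value $(J,w)$ and a constant $c>0$ such that the event $E_B=\{\hat J=J,\ \hat w=w\}$ has $\mathbb P_Q(E_B)\ge c$ for infinitely many $B$.

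Fix $\lambda$. We may assume that $D_w(Q,\lambda)<\infty$, so every $\mathrm{KL}(Q_i,\lambda_i)$ is finite. Let $X_{i,n}$ be the $n$-th reward of arm $i$, and let
$$Z_B=\sum_i\sum_{n\le N_i}\ln\frac{dQ_i}{d\lambda_i}(X_{i,n}).$$

Under $Q$, the strong law shows that, for each arm, the largest deviation of the first $B$ partial sums from their means is $o(B)$ almost surely. So for any $\epsilon>0$, with probability tending to 1,
$$Z_B\le\sum_iN_i\,\mathrm{KL}(Q_i,\lambda_i)+\epsilon B.$$
Therefore, for infinitely many $B$,
$$\mathbb P_\lambda(\hat J=J)\ge\mathbb E_Q\big[e^{-Z_B}\mathbf 1_{E_B}\big]\ge\frac c2\exp\big(-B(D_w(Q,\lambda)+\epsilon)\big).$$
Take logarithms and let $\epsilon\to0$. ∎
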